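# Raster Scans of Binary Images with Large Neighborhoods: A Proof of Square-Root Acceleration under Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider pairwise binary Markov random fields on $n$ pixels of a grid, with $h$ neighbors per pixel, couplings of order $1/h$, a bounded data term, and total absolute coupling at most $1-\varepsilon$ at each pixel. We assume that $h$ exceeds a fixed power of $1/\varepsilon$; there is no restriction on $n$. For an explicit function $Q$ slightly below that of Metropolis, a scan in any fixed order converges in total variation, from any initial image, in $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ sweeps. For zero-field ferromagnets that nearly attain the coupling bound, the Gibbs sampler and all reversible single-pixel random scans need at least order $1/\varepsilon$ sweeps. No symmetric $Q$ improves on the power $\varepsilon^{-1/2}$ over the whole class. The results concern a fixed temperature above the mean-field critical one.**

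## I. INTRODUCTION

Stochastic restoration of a binary image proceeds by changing one pixel at a time [2]. The user must choose the order of the pixels and the probability of a change. Granville, Křivánek and Rasson [1] parametrized the second choice by a function $Q$ of the probabilities of the two competing configurations. They worked with raster scans and recommended taking $Q$ as large as possible. We ask how much can be gained in this way, and which $Q$ is best.

With random selection of pixels, little can be gained. The Metropolis rule is then the best reversible one [3], and its spectral gap is at most twice that of the Gibbs sampler. Under Dobrushin's condition with margin $\varepsilon$, the standard bound for the Gibbs sampler is $O(\varepsilon^{-1}\log n)$ sweeps, in random or fixed order [4]. For random order it is attained by the Curie–Weiss model [5]. Recent work gives cutoff and the optimal dependence on $n$ for fixed-order Gibbs samplers [6], [7]. Fixed and random Metropolis scans have comparable speeds in the examples solved in [8]. Special examples separate the two kinds of Gibbs scan [9], [10].

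For Gaussian fields more is known. An over-relaxed scan [12], [13] reproduces successive over-relaxation, whose square-root acceleration goes back to Young and Kahan [11]. For discrete fields, gains from sequential Metropolis-type updates have been observed numerically [14], [15], although the exact Metropolis scan can fail to converge [16]. Another route to acceleration enlarges the state space with a velocity [17]–[20].

We prove that a binary field with large neighborhoods needs no velocity. Under the assumptions in the abstract, a fixed scan with a suitable $Q$ replaces $1/\varepsilon$ by $1/\sqrt\varepsilon$. The bound holds in total variation, from the worst initial image, and for a fixed interaction range on arbitrarily large images. We know of no published bound of this kind for a discrete field.

The proof first analyzes a nonlinear recursion for local averages, in the spirit of the theory of Kac potentials [22], using a modified energy as in hypocoercivity [21]. Convergence of averages does not imply convergence in total variation, and a large image always contains regions where the averages are atypical. We therefore derive an exact equation for the influence of one pixel and control it through those regions. We also use Maurey's sampling argument, Widman's hole-filling and the Combes–Thomas conjugation, and give each in the form needed.

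## II. ALGORITHM

The image is a set of $n$ pixels of $\mathbb Z^d$, labelled $1,\dots,n$ in the order of the scan. This order is arbitrary. Two distinct pixels are neighbors if their sup-distance is at most an integer $R\ge1$, and $h=(2R+1)^d-1$. A configuration $x\in\{-1,1\}^n$ has probability

$$\pi_x\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i\Big),$$

where $J$ is symmetric and $J_{ij}=0$ unless $i,j$ are neighbors. The temperature is absorbed in $J$ and $b$. We assume, for some $A\ge1$ and $0<\varepsilon\le1/2$, that

$$|J_{ij}|\le A/h,\qquad |b_i|\le A,\qquad \sum_j|J_{ij}|\le1-\varepsilon. \tag{1}$$

For $0\le\delta\le1$ put

$$Q_\delta(p,p')=\frac{2pp'}{p+p'+\sqrt{(p-p')^2+4\delta^2pp'}}.$$

This symmetric function decreases with $\delta$. It gives the Metropolis rule at $\delta=0$ and the Gibbs sampler at $\delta=1$. Write $x^i$ for $x$ with pixel $i$ changed.

**Algorithm**

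1) Take any initial configuration.
2) In each sweep, for $i=1,\dots,n$, replace the current $x$ by $x^i$ with probability $\xi=Q_\delta(\pi_x,\pi_{x^i})/\pi_x$.

Each step is reversible for $\pi$. Let $H=H_i(x)=b_i+\sum_jJ_{ij}x_j$ be the local field, and put

$$m=\tanh H,\qquad\gamma=\sqrt{m^2+\delta^2(1-m^2)},\qquad\omega(H)=\frac2{1+\gamma}.$$

Then $\xi=\omega(1-x_im)/2$. The new value of the pixel has mean $\mu(x_i,H)$, where

$$\mu(u,H)=u-\omega(H)(u-\tanh H).$$

The map $\mu(\cdot,H)$ is affine and sends $[-1,1]$ into itself.

The letters $c,C$ denote positive constants depending only on $d$ and $A$. For $\delta>0$, direct computation gives

$$0\le\omega-1\le1-\delta,\qquad|\omega'|\le2,\qquad|\omega''|\le C/\delta. \tag{2}$$

Since $|H|\le A+1$, we also have $\xi\ge c$ and $1-\xi\ge(\gamma-|m|)/2\ge c\delta^2$. Hence the new value has variance at least $c\delta^2$.

Finally, let $m^*$ be the unique solution of $m^*=\tanh(b+Jm^*)$, which exists by contraction in the sup norm. Put $H^*=b+Jm^*$. The algorithm does not use these vectors.

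## III. PROOF OF CONVERGENCE

Let $T$ be the transition matrix of one sweep. Put

$$\mathrm{TV}(t)=\max_x\|T^t(x,\cdot)-\pi\|_{\rm TV},\qquad r=\Big(\frac1\delta+\frac\delta\varepsilon\Big)^{-1}.$$

**Theorem 3.1:** There are $C_0,c_0>0$, depending only on $d$ and $A$, with the following property. If (1) holds, $h\ge\varepsilon^{-C_0}$ and $\varepsilon\le\delta\le1$, then for every $n$, every scan order and every $t\ge0$,

$$\mathrm{TV}(t)\le n\,\varepsilon^{-C_0}e^{-c_0rt}.$$

In particular, $\delta=\sqrt\varepsilon$ gives $r=\sqrt\varepsilon/2$.

*Proof:* Note that $\varepsilon/2\le r\le\min(\delta,\sqrt\varepsilon/2)$. We write $P$ for any bound of the form $\varepsilon^{-C}$. Put $\sigma=\varepsilon^\alpha$, where $\alpha\ge2$ is chosen in Step 5. Only constants marked $C_\alpha$ may depend on $\alpha$; in particular $P$ does not. The exponent $C_0$ is chosen last. Two estimates, (3) and (5), are deferred to Lemmas 3.3 and 3.4.

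*Step 1: A modified chain.* Fix $N\ge1$, $j_0\in\{0,\dots,n\}$ and an initial configuration. Perform the following operations.

- Run $N_0$ ordinary sweeps, numbered $-N_0,\dots,-1$. Here $N_0\le C_\alpha r^{-1}\log(1/\varepsilon)$ is given by Lemma 3.3.
- In sweep $0$, redraw the pixels $i\le j_0$ independently with means $m_i^*$, and leave the others unchanged.
- Run $N$ ordinary sweeps, numbered $1,\dots,N$.

Step $k=(t-1)n+i$ visits pixel $i_k=i$ in sweep $t_k=t$ and produces $X_k$. Put $K=Nn$. Let $\mathcal F_k$ be the history up to step $k$, let $E_k$ be the corresponding conditional expectation, and put

$$\zeta_k=X_k(i_k)-E_{k-1}X_k(i_k).$$

For an ordinary step, write $H_{(k)}=H_{i_k}(X_{k-1})$ and $\omega_k=\omega(H_{(k)})$.

Cut $\mathbb Z^d$ into cubic *cells* of side $R$. A *box* consists of the steps that visit one cell in one sweep, so it has at most $h$ steps. Boxes are indexed by $\mathbb Z^{d+1}$. Let $\|k-l\|$ be the sup-distance between the boxes of $k$ and $l$.

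A *test* at step $k\in\{1,\dots,K\}$ is a deterministic vector $\psi\in[-1,1]^n$ supported on the neighbors of $i_k$. It *fails* if

$$|\langle\psi,X_k-m^*\rangle|>\sigma h.$$

Each step will have a list of at most $h^2$ tests. The list includes the *field test* $\psi_j=hJ_{i_kj}/A$, whose success implies $|H_{(k)}-H^*_{i_k}|\le A\sigma$. A box is *bad* if a listed test fails in a box at distance at most $1$ from it. Lemma 3.3 shows that, for any set $\mathcal B$ of boxes in sweeps $1,\dots,N$,

$$\Pr(\text{all boxes of }\mathcal B\text{ are bad})\le e^{-4|\mathcal B|/\sigma}. \tag{3}$$

*Step 2: The linearized recursion.* For steps $k,l\in\{1,\dots,K\}$ put

$$\mathcal J_{lk}=J_{i_li_k}\mathbf 1\{k<l<k+n\},\qquad\omega_l^*=\omega(H^*_{i_l}),\qquad g_l^*=\omega_l^*\big(1-(m^*_{i_l})^2\big)\ge c.$$

Define

$$M_{lk}=(1-\omega_l^*)\mathbf 1\{l=k+n\}+g_l^*\mathcal J_{lk},\qquad G=(I-M)^{-1}.$$

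Let $\lambda=e^{-c_2r}$, where $c_2=\min(1/3,c_1/6)$ and $c_1$ comes from Lemma 3.2. Then $|1-\omega|\le\lambda^3$. For $l\ge k$ put

$$\Delta_{kl}=\Big(\mathbf 1\{i_k=i_l\}+\frac1h\Big)\frac{\lambda^{t_l-t_k}}{(1+\|k-l\|)^{d+2}}.$$

Summing first within boxes gives

$$\sum_l\Delta_{kl}\le C,\qquad\sum_{k\le l\le l'}\Delta_{kl}\Delta_{ll'}\le C\Delta_{kl'}. \tag{4}$$

Lemma 3.4 shows that

$$|G_{lk}|\le P\Delta_{kl}. \tag{5}$$

*Step 3: An equation for influences.* Fix $f$ with $|f|\le1$. Let $f_k(x)$ be the expectation of $f(X_K)$ when the chain is restarted from $x$ after step $k$. Let $\partial_j$ denote half the difference between the values at $x_j=1$ and $x_j=-1$. For $i=i_k$ define

$$a_k(j)=\partial_jf_k(X_k),\qquad p_k=a_k(i),\qquad\theta_k(j)=\partial_j\partial_if_k(X_k).$$

These quantities are bounded by $1$, and $p_k,\theta_k$ are $\mathcal F_{k-1}$-measurable. Set $p_k=0$ for $k>K$.

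For $j\ne i$, let $q_k(j)$ be $\partial_j$ of the function $x\mapsto\mu(x_i,H_i(x))$, evaluated at $X_{k-1}$. By (2), $|q_k(j)|\le C|J_{ij}|$. We have

$$f_{k-1}(x)=f_k(x)+\big(\mu(x_i,H_i(x))-x_i\big)\partial_if_k(x).$$

The product rule $\partial_j(uv)(x)=u(x)\partial_jv+v(x^j)\partial_ju$ therefore gives

$$a_{k-1}(j)=a_k(j)-\zeta_k\theta_k(j)+q_k(j)\big(p_k-2X_k(j)\theta_k(j)\big)\quad(j\ne i),$$

$$a_{k-1}(i)=(1-\omega_k)p_k.$$

Now take $1\le k\le K-n$ and $j=i_k$. Add these identities up to the next visit to $j$. With all sums over $k<l<k+n$,

$$p_k+\sum\zeta_l\theta_l(j)=Y_k-2X_k(j)\sum q_l(j)\theta_l(j), \tag{6}$$

where

$$Y_k=(1-\omega_{k+n})p_{k+n}+\sum q_l(j)p_l.$$

Put $\vartheta^2=E_k\sum\theta_l(j)^2$. The sum on the left of (6) consists of martingale differences. By the variance bound of Section II, the left side has conditional $L^2$ norm at least $c\delta\vartheta$. The last term of (6) has conditional $L^2$ norm at most $Ch^{-1/2}\vartheta$.

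For large $C_0$, it follows that $\vartheta\le C\delta^{-1}(E_kY_k^2)^{1/2}$. Taking $E_k$ in (6), we obtain

$$|p_k-E_kY_k|\le\sigma\,(E_kY_k^2)^{1/2}. \tag{7}$$

The same argument applies from time $0$ to the first visit to any pixel $j$, with $a_0(j)=\partial_jf_0(X_0)$ in place of $p_k$. It gives

$$E\,a_0(j)^2\le C\max_{1\le l\le n}Ep_l^2. \tag{8}$$

*Step 4: Reduction to the linear recursion.* For $l>k$, let $z_{kl}=\sigma+1$ if a test at some step $\le l$ has already made the box of $k$ bad. Otherwise let $z_{kl}=\sigma$. This variable is $\mathcal F_l$-measurable and increases with $l$. Put

$$\mathcal N_k=\mathbf 1\{t_k=N\}+E_k\sum_{l>k}z_{kl}\Delta_{kl}\,p_l^2.$$

Call an adapted family $(Z_k)$ *controlled* if

$$Z_k^2\le P\,E_k\sum_{l\ge k}\Delta_{kl}\mathcal N_l.$$

The sum of two controlled families is controlled. If $(Z_k)$ is controlled and $|U_{kl}|\le P\Delta_{kl}$, then so is $(E_k\sum_{l\ge k}U_{kl}Z_l)$, even when $U$ is random. This follows from Cauchy–Schwarz and (4). We claim that $(p_k)$ is controlled.

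Put $\omega_l'=\omega'(H^*_{i_l})$ and $W_l=X_{l-1}(i_l)-m^*_{i_l}$, and let

$$g_l=\frac{\partial\mu}{\partial H}\big(X_{l-1}(i_l),H^*_{i_l}\big)=g_l^*-\omega_l'W_l.$$

The mean value theorem, (2) and the field tests give, for $k<l<k+n$,

$$|q_l(i_k)-\mathcal J_{lk}g_l|\le P|\mathcal J_{lk}|z_{kl},\qquad|\omega_{k+n}-\omega_k^*|\le Cz_{k,k+n}.$$

Define $e_k$ by

$$p_k=E_k\Big[(1-\omega_k^*)p_{k+n}+\sum_l\mathcal J_{lk}g_lp_l\Big]+e_k, \tag{9}$$

and set $e_k=0$ for $k>K$. These bounds and (7) imply $e_k^2\le P\mathcal N_k$. In the last sweep this holds simply because $|e_k|\le C$. Thus $(e_k)$ is controlled.

The random part of $g_l$ is not small, so we must still treat

$$e_k'=E_k\sum_l\mathcal J_{lk}\omega_l'W_lp_l.$$

Iterating the first term of (9) gives

$$p_l=E_l\sum_{s\ge0}(1-\omega_l^*)^s\Big(e_{l+sn}+\sum_{l'}\mathcal J_{l',l+sn}\,g_{l'}p_{l'}\Big),$$

where terms with an index beyond $K$ vanish. Substitute this in $e'_k$. The terms containing $e$ form a controlled family. For $k<l<k+n$ we have $W_l=X_k(i_l)-m^*_{i_l}$. The other terms are therefore $E_k\sum_{s,l'}\Gamma^s_{kl'}g_{l'}p_{l'}$, where

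$$\Gamma^s_{kl'}=\sum_l\mathcal J_{lk}\,\omega_l'(1-\omega_l^*)^s\mathcal J_{l',l+sn}\big(X_k(i_l)-m^*_{i_l}\big).$$

After division by $2A^2h^{-2}\lambda^{3s}$, the coefficients of this sum form a test at step $k$. They vanish unless $i_{l'}$ is within distance $2R$ of $i_k$ and $k+sn<l'<k+(s+2)n$.

Add to the list at step $k$ all such tests with $\lambda^s>\sigma$. There are at most $\varepsilon^{-C_\alpha}h<h^2$ of them. For the remaining $s$, use the trivial bound $|\Gamma^s_{kl'}|\le Ch^{-1}\lambda^{3s}$. In all cases,

$$|\Gamma^s_{kl'}|\le Ch^{-1}\lambda^{2s}z_{kl'},\qquad\text{so}\qquad\sum_s|\Gamma^s_{kl'}|\le Pz_{kl'}\Delta_{kl'}.$$

Hence $(e_k')$ is controlled.

Equation (9) now reads $p_k=E_k\sum_lM_{lk}p_l+e_k-e_k'$. Since $M$ is deterministic and strictly triangular,

$$p_k=E_k\sum_{l\ge k}G_{lk}(e_l-e_l').$$

The claim follows from (5).

*Step 5: Summation over paths.* Insert the claim in the definition of $\mathcal N_k$. By (4) and the measurability and monotonicity of $z_{kl}$,

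$$\mathcal N_k\le\mathbf 1\{t_k=N\}+P\,E_k\sum_{l>k}z_{kl}\Delta_{kl}\mathcal N_l.$$

Iterate this inequality, and then bound $z_{kl}$ by $z_k=\sigma+\mathbf 1\{\text{the box of }k\text{ is bad}\}$. We get

$$Ep_k^2\le\sum_{v\ge0}P^{v+1}\sum_{\substack{k\le k_1<\dots<k_{v+1}\\ t_{k_{v+1}}=N}}\Delta_{kk_1}\cdots\Delta_{k_vk_{v+1}}\,E[z_{k_1}\cdots z_{k_v}]. \tag{10}$$

Let $v_B\ge1$ be the number of the steps $k_1,\dots,k_v$ in a visited box $B$. By (3),

$$E[z_{k_1}\cdots z_{k_v}]\le\prod_B\big(\sigma^{v_B}+2^{v_B}e^{-4/\sigma}\big)\le(2\sigma)^v\prod_B(v_B-1)!. \tag{11}$$

The second inequality uses $(2/\sigma)^j/(j-1)!\le e^{4/\sigma}$ for $j\ge1$.

The ordering of the steps cancels these factorials. First extract the common factor $\lambda^{N-t_k}$ from (10), and sum over $k_{v+1}$ at the cost of a constant. Next fix the boxes of $k_1,\dots,k_v$, and expand each factor $\mathbf 1\{\text{same pixel}\}+1/h$. Call a step *tied* if the indicator is chosen for the transition into it, and *free* otherwise.

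A tied step is determined by its box and its predecessor. It is also the first of $k_1,\dots,k_v$ in its box, because it is either $k_1$ or lies in a later sweep than its predecessor. Thus $B$ contains $v_B'\ge v_B-1$ free steps. They are increasing, so their total weight is at most

$$\binom h{v_B'}h^{-v_B'}\le\frac1{(v_B-1)!}.$$

There are $2^v$ expansions, and summing over the boxes contributes at most $C^v$. Consequently,

$$Ep_k^2\le P\lambda^{N-t_k}\sum_{v\ge0}(P\sigma)^v.$$

Choose $\alpha$ so that $P\sigma\le1/2$ here. Then (8) gives $E|\partial_jf_0(X_0)|\le P\lambda^{N/2}$ for all $j$, all $j_0$ and all initial configurations.

*Step 6: Conclusion.* Write $X_0^{(j_0)}$ to show the dependence on $j_0$. The configurations $X_0^{(j-1)}$ and $X_0^{(j)}$ can be coupled to agree off pixel $j$. Hence

$$|Ef_0(X_0^{(0)})-Ef_0(X_0^{(n)})|\le2nP\lambda^{N/2}.$$

The first expectation is $T^{N_0+N}f(x)$, where $x$ is the initial configuration. The second does not depend on $x$. Since $\pi$ is invariant, $\mathrm{TV}(N_0+N)\le nP\lambda^{N/2}$. Finally, $\lambda^{-N_0/2}\le\varepsilon^{-C_\alpha}$. This proves the theorem, whose bound is trivial for $t\le N_0$ once $C_0$ is large. □

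The acceleration itself comes from the following deterministic lemma. Here $|\cdot|$ is the Euclidean norm.

**Lemma 3.2:** Let $V$ be a set of pixels, $u\in[-1,1]^V$ and $y=u-m^*$. In sweep $t$, visit the pixels of $V$ in order and, using current values, replace $u_i$ by

$$\mu\Big(u_i,\;H_i^*+\sum_{j\in V}J_{ij}y_j+\eta_i(t)\Big),$$

where the inputs $\eta_i(t)$ are arbitrary. For some $c_1>0$ depending only on $A$,

$$|y(t)|^2\le C\varepsilon^{-2}\Big(e^{-c_1rt}|y(0)|^2+\sum_{t'=1}^te^{-c_1r(t-t')}|\eta(t')|^2\Big).$$

*Proof:* Restrict $J$ to $V$. By (1),

$$\langle y,(I-J)y\rangle\ge\varepsilon|y|^2+\sum_{i<j}|J_{ij}|\big(y_i-\operatorname{sgn}(J_{ij})y_j\big)^2. \tag{12}$$

Let $\mathcal D(u,m)$ be the relative entropy between the laws on $\{-1,1\}$ with means $u$ and $m$. Thus

$$\mathcal D(u,m)=(u-m)^2\int_0^1\frac{(1-\theta)\,d\theta}{1-(m+\theta(u-m))^2}\ge\frac{(u-m)^2}2.$$

Define

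$$F(y)=\sum_i\mathcal D(u_i,m_i^*)-\tfrac12\langle y,Jy\rangle,\qquad\mathcal E(y)=\langle y,(I-J)y\rangle+\sum_iy_i^2\big(y_i^2+(m_i^*)^2\big).$$

We have $1-|m_i^*+\theta y_i|\ge(1-\theta)(1-|m_i^*|)$ and $|m_i^*|\le\tanh(A+1)$. The integral formula therefore gives $c\mathcal E\le F\le C\mathcal E$.

Consider one sweep, taking $y$ to $y'$. Put $s=y-y'$ and $\bar y=(y+y')/2$. In this proof, $H_i,m_i,\gamma_i,\omega_i$ denote the values used when pixel $i$ is visited.

*Dissipation.* At that visit, $F$ equals $\mathcal D(u_i,m_i)+\eta_iu_i$ plus a term independent of $u_i$. The update is the convex combination

$$u_i'=(\omega_i-1)(-u_i)+(2-\omega_i)\,m_i/\gamma_i,$$

and it fixes $m_i$. Since $|m_i/\gamma_i|\le1$, joint convexity gives $\mathcal D(u_i',m_i)\le(\omega_i-1)\mathcal D(u_i,m_i)$. Also $s_i=\omega_i(u_i-m_i)$. Summing over the sweep yields

$$F(y)-F(y')\ge\frac\delta8|s|^2-|\eta||s|\ge\frac\delta{16}|s|^2-\frac4\delta|\eta|^2. \tag{13}$$

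*A correction to the energy.* Put $z=m-m^*$ and $S_{ji}=\frac12\operatorname{sgn}(i-j)J_{ij}$. Regarding $\gamma$ as a diagonal matrix, we have

$$\bar y=z+\tfrac12\gamma s,\qquad H-H^*=J\bar y+Ss+\eta.$$

Since $H_i=\operatorname{artanh}m_i$,

$$z_i(H_i-H_i^*)\ge z_i^2+cz_i^2\big(z_i^2+(m_i^*)^2\big).$$

Therefore

$$c\,\mathcal E(z)\le\tfrac12\langle\gamma Jz,s\rangle+\langle z,Ss\rangle+\langle z,\eta\rangle. \tag{14}$$

Put $\Theta=1+\delta^2/\varepsilon=\delta/r$. Using $\gamma_i^2\le\min(1,\delta^2+m_i^2)$ and (12), we find

$$|\gamma Jz|^2\le2|\gamma z|^2+2|(I-J)z|^2\le C\Theta\,\mathcal E(z).$$

For the second term of (14), define

$$(Ly)_j=\tfrac12\sum_iS_{ji}\big(y_i-\operatorname{sgn}(J_{ij})y_j\big),\qquad\Phi(y)=\langle y,Ly\rangle.$$

The matrix $L$ is $S/2$ plus a diagonal matrix, so $S=L-L^{\mathsf T}$. By Cauchy–Schwarz and (12), $|Ly|^2\le C\langle y,(I-J)y\rangle$. In particular, $|\Phi|\le C\varepsilon^{-1/2}F$. Moreover,

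$$\langle\bar y,Ss\rangle=\Phi(y)-\Phi(y')-2\langle L\bar y,s\rangle.$$

Since $|\bar y-z|\le|s|$, inequality (14) becomes

$$c\,\mathcal E(z)\le\Phi(y)-\Phi(y')+C\sqrt{\Theta\mathcal E(z)}\,|s|+C|s|^2+\sqrt{\mathcal E(z)/\varepsilon}\,|\eta|.$$

All coordinates are bounded and $|y'-z|\le|s|$, so $F(y')\le C\mathcal E(z)+C|s|^2$. Absorbing the square roots gives

$$cF(y')\le\Phi(y)-\Phi(y')+C\Theta|s|^2+C\varepsilon^{-1}|\eta|^2. \tag{15}$$

Take $\Psi=F+c_3r\Phi$ with $c_3$ small. Since $r\le\sqrt\varepsilon$, we have $F/2\le\Psi\le2F$. Add $c_3r$ times (15) to (13). Because $r\Theta=\delta$, the dissipation absorbs the term in $|s|^2$. We obtain

$$(1+cr)\Psi(y')\le\Psi(y)+C\varepsilon^{-1}|\eta|^2.$$

Iterate, and use $c\varepsilon|y|^2\le\Psi(y)\le C|y|^2$. □

**Lemma 3.3:** For each $\alpha$ there is $N_0\le C_\alpha r^{-1}\log(1/\varepsilon)$ such that (3) holds when $C_0$ is large enough in terms of $\alpha,d,A$. This is true for every initial configuration, every $j_0$, and any lists of at most $h^2$ tests per step.

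*Proof:* Put $\tau=\varepsilon^{\alpha'}$, with $\alpha'$ large in terms of $\alpha,d,A$. Set

$$D=\lceil1/\tau\rceil,\qquad N_0=\lceil4(c_1r)^{-1}\log(1/\tau)\rceil.$$

Fix a box $B$ in a sweep $\ge1$, and consider the window of $N_0$ sweeps ending with that sweep. Let $U_\ell$ be the set of pixels in cells at distance at most $\ell$ from the cell of $B$.

Within the window write $X=u+w$, starting with $w=0$. At an ordinary step $k$, with $i=i_k$, put

$$u_k(i)=\mu(u_{k-1}(i),H_{(k)}),\qquad w_k(i)=(1-\omega_k)w_{k-1}(i)+\zeta_k.$$

In sweep $0$, set $u(i)=m_i^*$ at the redrawn pixels. The equation for $w$ remains valid there, with $\omega_k=1$ at those pixels and $\omega_k=0$ at the others.

*Small noise implies successful tests.* Suppose that

$$|\langle\psi,w_k\rangle|\le\tau h \tag{16}$$

for all listed tests at steps of $B$. Suppose it also holds for $\psi_j=hJ_{i_kj}/A$ at every step $k$ of the window with $i_k\in U_D$.

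Renumber the sweeps of the window $1,\dots,N_0$. With $y=u-m^*$, put

$$\mathcal Y_\ell=\sum_{t=0}^{N_0}e^{-c_1r(N_0-t)/2}\sum_{i\in U_\ell}y_i(t)^2.$$

For $1\le\ell\le D$, apply Lemma 3.2 with $V=U_\ell$. The input is $\eta_i=(Jw)_i+\sum_{j\notin U_\ell}J_{ij}y_j$, so

$$|\eta(t)|^2\le C\tau^2h\ell^d+C\sum_{j\in U_{\ell+1}\setminus U_\ell}\big(y_j(t-1)^2+y_j(t)^2\big).$$

If the window contains the redrawing, apply the lemma before and after it. Redrawing increases no $|y_i|$, so this costs only another factor $P$. Summing with the weights of $\mathcal Y_\ell$, and using $e^{-c_1rN_0/2}\le\tau^2$, gives

$$\mathcal Y_\ell\le P\big(\tau^2h\ell^d+\mathcal Y_{\ell+1}-\mathcal Y_\ell\big).$$

Thus $\mathcal Y_\ell\le\frac P{1+P}\mathcal Y_{\ell+1}+\tau^2h\ell^d$. Since $\mathcal Y_{D+1}\le PhD^d$, iteration yields

$$\mathcal Y_1\le Ph\big(\tau^2+D^de^{-D/P}\big).$$

For large $\alpha'$, at each step $k$ of $B$ we therefore have

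$$\sum_{j\in U_1}|y_k(j)|\le C\sqrt{h\mathcal Y_1}\le\sigma h/2.$$

Together with (16), this shows that every listed test in $B$ succeeds.

*The noise is small.* For one pair $(k,\psi)$ in (16),

$$\langle\psi,w_k\rangle=\sum_{l\le k}\psi_{i_l}\zeta_l\prod_{\substack{l<l'\le k\\ i_{l'}=i_l}}(1-\omega_{l'}), \tag{17}$$

where $l$ runs over the window. The weight of $\zeta_l$ depends on later steps. We approximate all the weights by members of a small deterministic family.

Fix a trajectory. Let $V'$ be the set of at most $Ch$ pixels within distance $2R$ of $i_k$. Draw $j_1,\dots,j_{n_0}$ independently and uniformly from $V'$. For the ordinary steps at neighbors of $i_k$, put

$$\widehat H_{(l)}=b_{i_l}+\frac{|V'|}{n_0}\sum_{s=1}^{n_0}J_{i_lj_s}X_{l-1}(j_s).$$

This estimate of $H_{(l)}$ is unbiased and has variance at most $C/n_0$. Some choice of the $j_s$ therefore satisfies

$$\sum_l|\widehat H_{(l)}-H_{(l)}|\le CN_0hn_0^{-1/2}.$$

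By (2), replacing the fields by these estimates changes (17) by at most $CN_0^2hn_0^{-1/2}$. This is at most $\tau h/2$ for $n_0=\lceil CN_0^4\tau^{-2}\rceil$. The estimates are determined by the sampled pixels and their successive values, which leaves at most $(Ch2^{N_0+1})^{n_0}$ possibilities.

Collect these possibilities for all pairs in (16), both signs, and all boxes within distance $1$ of a given box. If the given box is bad, then

$$\sum_l\kappa_l\zeta_l>\tau h/2$$

for one of at most $\exp(\varepsilon^{-C_\alpha}\log h)$ deterministic sequences with $|\kappa_l|\le1$. Each sequence is supported on the boxes within distance $\varepsilon^{-C_\alpha}$ of the given one.

From $\mathcal B$, select $v\ge\varepsilon^{C_\alpha}|\mathcal B|$ boxes for which these regions are disjoint. For each choice of one sequence per selected box, add the $v$ inequalities and apply Azuma's inequality. There are at most $v\varepsilon^{-C_\alpha}h$ martingale increments, each bounded by $2$. A union bound shows that the probability in (3) is at most

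$$\exp\big(v\varepsilon^{-C_\alpha}\log h-v\varepsilon^{C_\alpha}h\big).$$

For large $C_0$, this is at most $e^{-v\sqrt h}\le e^{-4|\mathcal B|/\sigma}$. □

**Lemma 3.4:** Estimate (5) holds.

*Proof:* Apply Lemma 3.2 to the whole image, with $y(0)=0$ and an input confined to one sweep. Let the size of the input tend to zero. The linearized recursion, indexed by steps, is $y=My+g^*\eta$. Since $g_l^*\ge c$, the block of $G$ from sweep $t$ to sweep $t'$ has operator norm at most $P\lambda^{3(t'-t)}$.

Put $\widetilde M_{lk}=\lambda^{-2(t_l-t_k)}M_{lk}$. It follows that $\|(I-\widetilde M)^{-1}\|\le P$.

Let $\varphi(k)$ be the distance from the cell of $i_k$ to a fixed cell. The absolute row and column sums of $\widetilde M$ are bounded, and its entries connect only equal or adjacent cells. For $0<\nu\le1$, conjugation by the diagonal matrix $e^{\nu\varphi}$ thus changes $\widetilde M$ by at most $C\nu$ in norm. For a suitable $\nu=1/P$, the inverse still has norm at most $P$.

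Consider two boxes whose sweeps differ by $t$ and whose cells are at distance $\ell$. The block of $G$ between them has norm at most

$$P\lambda^{2t}e^{-\nu\ell}\le P\lambda^t(1+t+\ell)^{-d-2}.$$

Write $M=M_0+M_1$, where $(M_1)_{lk}=g_l^*\mathcal J_{lk}$, and put $G_0=(I-M_0)^{-1}$. Then

$$G=G_0+G_0M_1G_0+G_0(M_1GM_1)G_0.$$

Each row or column of $M_1$ has Euclidean norm at most $Ch^{-1/2}$ and is supported within box distance $1$ of its index. Hence the entries of $M_1GM_1$ are bounded by $P\Delta_{kl}$. The same bound holds directly for $G_0$ and $M_1$. Now apply (4). □

## IV. FURTHER DETAILS ABOUT $Q$, $\delta$ AND THE RATE

We now show that both the fixed order and the choice of $Q$ are needed. A sweep of a random scan means $n$ steps at independently and uniformly chosen pixels. A general rule changes $x$ to $x^i$ with probability $Q(\pi_x,\pi_{x^i})/\pi_x$, where $Q$ is symmetric.

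**Proposition 4.1:** Assume the hypotheses of Theorem 3.1, with $C_0$ large enough. Suppose also that $\varepsilon\le1/4$, $b=0$, all $J_{ij}\ge0$, and the largest eigenvalue of $J$ is at least $1-2\varepsilon$.

(a) Every random scan, with any symmetric $Q$, has $\mathrm{TV}(t)\ge\frac12e^{-C\varepsilon t}$.

(b) Every fixed scan with $Q_\delta$ has $\mathrm{TV}(t)\ge1/16$ for $t\le c/r$.

(c) If $J_{ij}=(1-\varepsilon)/(n-1)$ for all $i\ne j$, then every fixed scan, with any symmetric $Q$, has $\mathrm{TV}(t)\ge1/16$ for $t\le c\varepsilon^{-1/2}$.

The model in (c) satisfies (1), with $A=2^{d+1}$, on a cube of side $R+1$.

*Proof:* Norms and inner products of functions are taken in $L^2(\pi)$. Here $m^*=0$. Estimate (3), with initial law $\pi$ and $j_0=0$, gives $EH_i^2\le C\sigma^2\le C\varepsilon^2$.

Let $w\ge0$ be a unit leading eigenvector of $J$. Put

$$f=\sum_iw_ix_i,\qquad m_i=\tanh H_i(x),\qquad g=\sum_iw_i(x_i-m_i).$$

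The function $f$ has mean zero. Conditioning on the other pixels shows that

$$E[(x_j-m_j)\varphi]=E[(1-m_j^2)\partial_j\varphi]$$

for every $\varphi$. Thus $\langle f,g\rangle\ge c$. Since $\partial_jm_i\ge J_{ij}(1-2H_i^2-Ch^{-2})$, the same identity gives

$$\|g\|^2\le1-(1-C\varepsilon^2)\sum_{i,j}w_iJ_{ij}w_j\le C\varepsilon.$$

Consequently,

$$\|f\|^2\ge c/\varepsilon. \tag{18}$$

For (a), the Dirichlet form of $f$ for one step is at most $2/n$. The reversible step therefore has a mean-zero eigenfunction with eigenvalue at least $1-C\varepsilon/n$. Evaluate this eigenfunction where its modulus is largest. This gives $2\,\mathrm{TV}(t)\ge(1-C\varepsilon/n)^{nt}$. The assumptions force $n\ge h/(2A)$, which proves (a).

For (b) and (c), interpolation between $L^1$ and $L^\infty$ shows that $T^t$ has norm at most $2\sqrt{\mathrm{TV}(t)}$ on mean-zero functions. It suffices to find an autocorrelation of modulus at least $1/2$.

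For (b), the update of pixel $i$ is $I-\omega D_i$, where $D_i$ is the orthogonal projection $\varphi\mapsto(x_i-m_i)\partial_i\varphi$. If $u=\omega D_i\varphi$, then

$$\|\varphi\|^2-\|\varphi-u\|^2=\langle u,\gamma u\rangle\ge\delta\|u\|^2,\qquad|\langle f,u\rangle|\le w_i\|u\|.$$

Telescope over $t$ sweeps and apply Cauchy–Schwarz. We get

$$\langle f,f-T^tf\rangle\le\sqrt{t/\delta}\,\|f\|.$$

By (18), this settles the range $t\le c\delta/\varepsilon$.

Next, a visited pixel remains unchanged with stationary probability at most $\delta+2E|H_i|\le C\delta$. Hence

$$(-1)^t\langle x_1,T^tx_1\rangle\ge1-C\delta t.$$

This settles the range $t\le c/\delta$, and proves (b).

For (c), we have $f=n^{-1/2}\sum_ix_i$. Define $f'$ by reversing the signs of the terms with $i>n/2$. Pair correlations are equal, and nonnegative by Griffiths' inequality, so $\|f'\|\le1$.

During the first half of a sweep, $f$ and $f'$ have the same increment. During the second half, they have opposite increments. By stationarity, $f$ therefore changes by at most $4$ in $L^2$ per sweep. Thus $\langle f,f-T^tf\rangle\le8t^2$, and (18) concludes the proof. □

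For the fields of Proposition 4.1, and for $\varepsilon\le\delta\le1$, the number of sweeps needed for accuracy $1/20$ therefore lies between

$$c\Big(\frac1\delta+\frac\delta\varepsilon\Big)\qquad\text{and}\qquad C\Big(\frac1\delta+\frac\delta\varepsilon\Big)\log\frac n\varepsilon.$$

Up to the logarithm, this settles the recommendation of [1] for this family. Raising $Q$ from the Gibbs sampler helps until $\delta$ is of order $\sqrt\varepsilon$. Raising it further slows the algorithm, because pixels then alternate almost deterministically.

## V. APPLICATION TO BINARY IMAGES

The prior used in [1] is proportional to $\exp(-\beta n_{12}(x))$, where $n_{12}$ counts neighboring pairs of different colours. Each observed pixel $z_i$ is replaced by uniform noise with probability $\rho'=1-\rho$. At inverse temperature $\phi$, the posterior has

$$J_{ij}=\frac{\phi\beta}2\ \text{ for neighbors},\qquad b_i=\frac{\phi z_i}2\log\Big(1+\frac{2\rho}{\rho'}\Big).$$

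Unobserved pixels have $b_i=0$.

Suppose that $\phi\beta h/2\le1-\varepsilon$, $|b_i|\le A$ and $h\ge\varepsilon^{-C_0}$. At each pixel, compute $m=\tanh H_i(x)$ and change the colour with probability

$$\xi=\frac{1-x_im}{1+\sqrt{m^2+\varepsilon(1-m^2)}}.$$

This uses the same local field as a Metropolis step. By Theorem 3.1, for every observed image and every initial image, $C\varepsilon^{-1/2}\log(n/(\varepsilon\eta))$ raster sweeps sample the posterior to within total variation $\eta$.

The lower bounds (a) and (b) apply to the prior on a cube of side at least $2dR/\varepsilon$, when $\phi\beta h/2=1-\varepsilon$ and $\varepsilon\le1/4$. To check the eigenvalue condition, test $J$ on the constant vector.

We have not optimized $C_0$. The theorem does not cover the small, strongly coupled neighborhood used in the experiment of [1], nor the low-temperature search for the MAP estimate.
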